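\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof}:}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The Computational Power of Fictitious Play Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bournez, Chalopin, Cohen, Koegler and Rabie asked what anonymous agents can compute when their pairwise interactions come from a game, and studied the win-stay, lose-shift rule. We answer the question for fictitious play. Agents are matched uniformly at random to play a finite game with rational payoffs. Each agent plays a best response to its own history, and its input only sets its prior.

We prove that the predicates computed with probability $1$ are exactly the limit computable ones, the class $\Delta^0_2$. For each input alphabet, one symmetric game computes all of them, by a change of priors alone. One asymmetric game does so in a self-stabilizing way, that is, even if arbitrary finite records of play are added to the histories.

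If we require both self-stabilization and convergence of play to a pure equilibrium, the class drops to exactly the semilinear predicates.
\end{abstract}

\section{Introduction}

In a population protocol \cite{AADFP}, anonymous agents meet two at a time and must come to agree on a property of their inputs. With finitely many states per agent, the properties that can be decided are the semilinear predicates \cite{AADFP,AAER}. The designer of a protocol chooses freely how the agents react to a meeting.

Game theory studies the same kind of population, but there the reaction is dictated by a learning rule, and only the game can be chosen. Bournez et al.\ \cite{BCCKR} proposed to measure such a rule by the predicates it can compute. They showed that the \textit{PAVLOV} rule, applied to several asymmetric games in parallel, computes every semilinear predicate. They named fictitious play as another way to turn a game into a dynamics, but did not study it.

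Fictitious play \cite{Brown,FL} is the classical model of learning in games: an agent counts the strategies it has faced and plays a best response to these counts. Its memory is unbounded, but hard to use. The agent cannot erase or ignore an observation. It records neither the order of its observations nor its own moves. What it writes in its memory is decided by its partner, and never depends on its own state. In particular it cannot be reset, whereas resetting is the usual way to start a computation after electing a leader.

We determine what such agents compute, for rational payoffs and uniformly random meetings. They compute, with probability $1$, exactly the limit computable predicates. No computable learning rule can do more. A single symmetric game suffices for all predicates over a given alphabet. For example, identical fictitious players can come to agree on whether their number $n$ is prime, or on whether the $n$th Turing machine halts. With an asymmetric game, the computation also survives the addition of arbitrary finite records of play to the histories.

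In these computations the outputs stabilize but the strategies keep changing. For self-stabilizing protocols we show that this cannot be avoided: those whose play converges to a pure equilibrium compute exactly the semilinear predicates. Among self-stabilizing protocols, convergence of play thus makes the difference between Presburger arithmetic and $\Delta^0_2$.

Sections \ref{sec:pp} and \ref{sec:gt} fix the notions we use from population protocols and game theory. Section \ref{sec:from} defines the model and gives a way to describe protocols without matrices. The results are stated in Section \ref{sec:main}. Section \ref{sec:elect} elects a leader, Section \ref{sec:limit} lets it run a program, and Section \ref{sec:semi} treats convergent play.

\medskip
\noindent\textbf{Related Works.}
The question comes from \cite{BCCKR} and from the earlier paper \cite{BCCK}. The latter proves that a symmetric game, under its version of the \textit{PAVLOV} rule, cannot decide whether a symbol occurs at least three times. Alistarh et al.\ \cite{ACKL} study game dynamics in population protocols with a different aim, the computation of equilibria. Fudenberg and Takahashi \cite{FT} study the convergence of stochastic fictitious play when randomly matched agents see only their own matches.

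Agents with growing memory are known to go beyond semilinear predicates \cite{CMNPS}. The closest result is due to Amir et al.\ \cite{AADES}: with unbounded memory and one-bit messages, any computable function can be computed in the limit with probability $1$. Their agents may update their memory by an arbitrary program. The class $\Delta^0_2$ appears in the work of Cummings, Doty and Soloveichik \cite{CDS} as the power of chemical reaction networks with probability $1$. Our easy upper bound is the analogue of theirs. For finite-state protocols that must handle all inputs, self-stabilization allows only constant predicates \cite{MO}.

Andrade, Frongillo and Piliouras \cite{AFP} proved that the replicator dynamics of a matrix game is Turing complete. That dynamics is a deterministic flow, with the input encoded in its starting point. Here the input is spread over an unknown number of agents who meet at random.

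Our constructions borrow several ideas. Elimination between leaders and the simulation of counters by a leader go back to \cite{AADFP}. Our alarms play the part of the leader detector of Fischer and Jiang \cite{FJ}. Our leader advances when its message comes back to it, as in Dijkstra's ring \cite{Dijkstra}, and its phases grow geometrically, as in Shapley's cycle for fictitious play \cite{Shapley}.

\section{Population Protocols}\label{sec:pp}

A population has $n\ge2$ agents, each with an input symbol from a finite alphabet $\Sigma$. The \emph{input} is the vector $x\in\N^\Sigma$ that counts the symbols. A \emph{predicate} maps each input with $n\ge 2$ to $0$ or $1$. At each step $t=1,2,\dots$, one of the $N=n(n-1)$ ordered pairs of distinct agents is drawn, uniformly and independently of the past. The first agent has role $I$ (initiator) and the second has role $R$ (responder). Both update their states.

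A protocol \emph{computes} $\psi$ if for every input $x$, almost surely, all agents output $\psi(x)$ from some step on. For finite-state protocols this is equivalent to the usual definition by fair executions \cite{AADFP}. That definition cannot be used for fictitious play, where no configuration occurs twice.

A predicate is \emph{semilinear} if it is definable in Presburger arithmetic. Equivalently, it is a boolean combination of threshold predicates $[\sum\lambda_\sigma x_\sigma\ge\beta]$ and modulo predicates $[\sum\lambda_\sigma x_\sigma\equiv\beta \pmod k]$ with integer coefficients (see \cite{AADFP}).

\begin{theorem}[\cite{AADFP,AAER}]
Finite-state protocols compute exactly the semilinear predicates.
\end{theorem}

A predicate is \emph{limit computable} if $\psi(x)=\lim_{s\to\infty}g(x,s)$ for some total computable $g$ with values in $\{0,1\}$. By the limit lemma, these predicates form the class $\Delta^0_2$: they are the ones decidable with an oracle for the halting problem \cite{Soare}.

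The \emph{drift} of a quantity is its expected change at the next step, given the past. We use three standard facts \cite{Durrett,Feller}.
\begin{itemize}
\item[(P1)] A quantity with bounded increments equals, at time $t$, the sum of its past drifts plus $o(t)$, almost surely.
\item[(P2)] Consider a random walk with finitely many step values. If the mean is positive, then with positive probability the walk never goes below its starting point, and the probability that it ever goes $M$ below it tends to $0$ as $M\to\infty$. If the mean is at most $0$ and the steps are not all zero, the walk is almost surely unbounded below.
\item[(P3)] An event whose probability given the first $t$ steps is always at least some fixed $\varepsilon>0$ has probability $1$ (L\'evy's zero-one law).
\end{itemize}

Our protocols are built in layers. Suppose that some attributes of the agents almost surely stop changing. To prove an almost sure limit property of the next layer, it suffices to prove it from arbitrary initial values, with the attributes held at any of their possible final values. Indeed, for each $t$, the real process coincides with the one whose attributes are frozen at time $t$ on the event that they do not change after $t$. The union of these countably many events has probability $1$.

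\section{Game Theory}\label{sec:gt}

A \emph{game} has a finite set $Q$ of strategies and two $Q\times Q$ matrices $A$ and $B$ with rational entries. A player who uses $q$ against $q'$ earns $A_{q,q'}$ as initiator and $B_{q,q'}$ as responder. The game is \emph{symmetric} if $A=B$. As in \cite{BCCKR}, an agent holds one strategy, which it uses in either role.

An \emph{observation} is a pair $(\rho,q')$ made of the agent's role and its opponent's strategy. We write $u(q;I,q')=A_{q,q'}$ and $u(q;R,q')=B_{q,q'}$. A \emph{history} is a nonempty finite multiset $h$ of observations. A \emph{best response} to $h$ is a strategy $q$ that maximizes
\[
U(q;h)=\sum_{o\in h}u(q;o).
\]
We fix an order on $Q$ and write $BR(h)$ for the first best response. A \emph{fictitious player} with history $h$ plays $BR(h)$. In a symmetric game roles are irrelevant, and this is the textbook rule \cite{FL}. A strategy is \emph{playable} if it equals $BR(h)$ for some history $h$.

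\section{From Games To Population Protocols}\label{sec:from}

\begin{definition}[Fictitious Play Protocol]
A fictitious play protocol consists of a game, a history $\iota(\sigma)$ for each $\sigma\in\Sigma$, called a prior, and an output map $\omega:Q\to\{0,1\}$. An agent with input $\sigma$ starts with history $\iota(\sigma)$. An agent with history $h$ plays $BR(h)$ and outputs $\omega(BR(h))$. When two agents meet, each adds the resulting observation to its history.
\end{definition}

\begin{definition}[Self-Stabilization, Convergence]
In a \emph{corrupted start}, each agent begins with its prior together with an arbitrary finite multiset of observations of playable strategies. These multisets may be empty and may differ between agents. A protocol that computes $\psi$ is \emph{self-stabilizing} if it does so from every corrupted start. It is \emph{convergent} if from every corrupted start, almost surely, the strategy of every agent is eventually constant.
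\end{definition}

Corrupted starts cover any finite period of adversarial scheduling, the removal of agents, and the merging of populations. As usual in self-stabilization, the input is not corrupted. We shall see in Section \ref{sec:semi} that the limit of a convergent play is a pure Nash equilibrium of the population.

We now give a more convenient way to describe protocols.

\begin{definition}[Register System]
In a register system each agent holds a vector $r\in\Z^m$, initially $r^0(\sigma)$. There are $K\ge1$ \emph{tests} $\ell_1,\dots,\ell_K$, which are affine forms with integer coefficients. The \emph{face} of an agent is the vector $s\in\{0,1\}^K$ with $s_k=1$ iff $\ell_k(r)\ge1$. Its output is a function of its face. When it meets, in role $\rho$, a partner with face $s'$, it adds a vector $F(\rho,s')\in\Z^m$ to $r$. The system is \emph{symmetric} if $F$ does not depend on $\rho$. A register is \emph{fixed} if $F$ never changes it.
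\end{definition}

So an agent can display the outcomes of finitely many linear comparisons between its registers. Its increments depend on what its partner displays just before the meeting, and never on what it displays itself.

\begin{proposition}\label{prop:reg}
For every register system there is a fictitious play protocol with integer payoffs and the same outputs, in which the unique best response of each agent is always its face. The game and the output map do not depend on $r^0$. The game is symmetric if the system is. A corrupted start amounts to a change in the initial values of registers that are not fixed.
\end{proposition}

\begin{proof}
Let $Q=\{0,1\}^K\cup\{k^+,k^-:1\le k\le K\}$, and let $\bar\ell_k$ be the linear part of $\ell_k$. For $s,s'\in\{0,1\}^K$ put
\[
u(s;\rho,s')=2\sum_k s_k\,\bar\ell_k(F(\rho,s')),\qquad u(s;\rho,k^\pm)=\pm s_k .
\]
The strategies $k^\pm$ always earn an integer smaller than all these numbers, so they are not playable. For each $k$, the prior $\iota(\sigma)$ contains $|2\ell_k(r^0(\sigma))-1|$ observations of $k^+$ or of $k^-$, according to the sign of this odd number.

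Let $h$ consist of $\iota(\sigma)$ and any observations $(\rho,s')$ with $s'\in\{0,1\}^K$. Let $r$ be $r^0(\sigma)$ plus the sum of the corresponding vectors $F(\rho,s')$. Then
\[
U(s;h)=\sum_k s_k\,(2\ell_k(r)-1).
\]
Each coefficient is odd, hence nonzero, and is positive iff $\ell_k(r)\ge1$. So the unique best response is the face of $r$. All the claims follow.
\end{proof}

From now on the input symbol is kept in fixed registers and is displayed.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{th:limit}
For a predicate $\psi$ over $\Sigma$, the following are equivalent.
\begin{enumerate}
\item $\psi$ is limit computable.
\item $\psi$ is computed by a fictitious play protocol.
\item $\psi$ is computed by a fictitious play protocol whose game is symmetric.
\item $\psi$ is computed by a self-stabilizing fictitious play protocol.
\end{enumerate}
In each of 3 and 4, the game and the output map can be chosen to depend only on $\Sigma$, with integer payoffs, and so that no tie ever occurs.
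\end{theorem}

\begin{theorem}\label{th:semi}
A predicate is computed by a self-stabilizing and convergent fictitious play protocol if and only if it is semilinear.
\end{theorem}

The games we construct for condition 4 and for Theorem \ref{th:semi} are asymmetric.

In Theorem \ref{th:limit}, each of 3 and 4 implies 2. To see that 2 implies 1, let $p(x,t)$ be the probability that all agents output $1$ after $t$ steps. This rational number can be computed by simulating the $N^t$ schedules, and it tends to $\psi(x)$. So $g(x,t)=[p(x,t)>1/2]$ has limit $\psi(x)$. The same argument applies to any protocol whose updates and outputs are computable.

It remains to show that 1 implies 3 and 4, which we do in the next two sections, and to prove Theorem \ref{th:semi}.

\section{Leader Election}\label{sec:elect}

We need two distinguished agents, a \emph{leader} and a \emph{deputy}. Leaders and deputies are called \emph{officers}. An agent displays its office. We say that the election \emph{succeeds} if, from some step on, there is exactly one leader and exactly one deputy, and they are distinct and never change.

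\begin{proposition}\label{prop:elect}
\begin{enumerate}
\item[(a)] There is a register system in which, for $n\ge2$ and arbitrary initial values, almost surely the election succeeds and all faces become constant.
\item[(b)] There is a symmetric register system in which, for $n\ge3$ and a prescribed initial vector common to all agents, the election succeeds almost surely.
\end{enumerate}
\end{proposition}

We begin with a lemma that selects a given number of agents.

\begin{lemma}\label{lem:select}
Let $P$ be a set of agents and let $0\le\kappa\le|P|$ be an integer. Each agent of $P$ has an integer register, and is \emph{on} when it is positive. Suppose that the increments of these registers are determined by the pair drawn and the set of agents that are on, and that:
\begin{enumerate}
\item[(i)] the register of an agent has positive drift if fewer than $\kappa$ other agents are on, and negative drift otherwise;
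\item[(ii)] the number of agents that are on grows by at most one at each step;
\item[(iii)] when exactly $\kappa$ agents are on, no meeting changes two of the registers.
\end{enumerate}
Then from any initial values, almost surely, the set of agents that are on is eventually constant and has size $\kappa$.
\end{lemma}

\begin{proof}
The drifts take finitely many values. If fewer than $\kappa$ agents were on forever, all registers would tend to $+\infty$ by (P1), which is absurd. If more than $\kappa$ were on forever, all would tend to $-\infty$, which is also absurd. By (ii), from any configuration we almost surely reach one in which exactly $\kappa$ agents are on.

There, the agents that are on have positive drift and the others have negative drift. As long as nobody switches, the registers follow random walks. By (iii) these walks are driven by disjoint sets of ordered pairs, so their sequences of jumps are independent. By (P2), with probability at least some $\varepsilon>0$, none of them ever passes its starting point against its drift, and then nobody ever switches. There are finitely many sets of size $\kappa$, so $\varepsilon$ can be chosen independently of the configuration. We conclude by (P3).
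\end{proof}

In both systems the deputy is chosen in the same way. Each agent has a register $d$. It adds $1$ to $d$ when its partner is a leader, and $-2$ when its partner is a deputy. A deputy is an agent that has $d>0$ and is not a leader.

Suppose that there is a single, permanent leader. Apply Lemma \ref{lem:select} to the other agents, with $\kappa=1$. If there are $j$ other deputies, the drift of $d$ is $2(1-2j)/N$, which gives (i). Only the partner of the leader can gain, which gives (ii). A meeting changes two of the registers only if it is between two deputies, which gives (iii). So the election succeeds, and it remains to obtain the leader.

\medskip
\noindent\textbf{Case (a).}
We use two more registers $c$ and $w$. An agent is a leader if $c>0$, and is \emph{alarmed} if $w>0$. The increments are the following. Here and below, when several rows apply their increments are added.
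\[
\begin{array}{|l|l|}
\hline
\text{situation}&\text{increment}\\
\hline
\text{the partner is alarmed}&c:+1\\
\text{the agent is the responder and the partner is a leader}&c:-6\\
\text{the agent is the initiator}&w:+1\\
\text{the agent is the responder}&w:-1\\
\text{the partner is an officer}&w:-1\\
\hline
\end{array}
\]

We first show that a leader almost surely appears. Suppose that none ever does. Then no $d$ increases. Two permanent deputies would meet infinitely often and lose $2$ each time, so the set of deputies is eventually constant and has at most one element. Hence some agent $i$ eventually meets no officer. From then on $w_i$ changes only through the roles of $i$. The roles of each agent form a simple symmetric random walk, which is almost surely unbounded above. So $i$ is alarmed at infinitely many of its meetings. Since no $c$ ever decreases, some $c$ becomes positive, a contradiction.

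Once there is a leader, there always is one. Indeed, a register $c$ decreases only when the initiator is a leader, and the initiator loses nothing.

Let $\Lambda_i(t)$ be the sum, over the first $t$ steps, of the number of leaders other than $i$. For $i\ne j$ we have $\Lambda_i(t)+\Lambda_j(t)\ge t-O(1)$. By (P1), $w_i(t)\le-2\Lambda_i(t)/N+o(t)$. Therefore $w_i+w_j\to-\infty$, and eventually at most one agent is alarmed at a time. Using (P1) again,
\[
c_i(t)\le\frac{2t-6\Lambda_i(t)}N+o(t),\qquad\text{so}\qquad c_i(t)+c_j(t)\le-\frac{2t}N+o(t).
\]
If $i$ is a leader at time $t$ and $j\neq i$ is a leader at time $t$ or $t+1$, then $c_i(t)+c_j(t)\ge1$. This is impossible for large $t$. So there is eventually a single, permanent leader, and the election succeeds.

After that, every agent meets officers at a positive rate, so every $w$ tends to $-\infty$. The alarms stop, and the signs of the registers $c$ are constant. The register $d$ of the leader tends to $-\infty$, and the test $d>0$ is constant for the other agents. So all faces become constant.

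\medskip
\noindent\textbf{Case (b).}
Without roles, two leaders who meet may eliminate each other, so elimination has to be reversible. We use one register $c$, initially $1$, besides $d$, initially $0$. An agent is a leader if $c\ge1$, and is \emph{hesitant} if $c=0$. It adds $-1$ to $c$ when its partner is a leader, and $+1$ when its partner is hesitant. A configuration with one leader, in which all other agents have $c<0$, keeps this form forever, with the same leader. Appendix \ref{app:sym} proves that for $n\ge3$ such a configuration is almost surely reached.

\section{Limit Computable Predicates}\label{sec:limit}

When the election ends, all registers hold unknown values left by earlier meetings, and no agent knows that it has ended. We therefore need a program that works from any configuration, and a way to run it from any register values.

\medskip
\noindent\textbf{Programs.}
A \emph{program} has finitely many lines and finitely many counters with values in $\Z$. It runs with three parameters: the input $x$, a symbol $\sigma_0$ with $x_{\sigma_0}\ge1$, and a number $e\in\N$. Each line carries an output bit and has one of three types.
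\begin{itemize}
\item An \emph{idle} line has one successor and does nothing.
\item An \emph{action} line has one successor. It either adds $1$ or $-1$ to one counter, or it \emph{loads}: for every $\sigma$, it adds $x_\sigma-[\sigma=\sigma_0]$ to a counter $X_\sigma$.
\item A \emph{branching} line has two successors. It chooses between them by a condition $C\ge0$, $C\ge1$ or $C\ge e$ on a counter $C$, or by a condition $\sigma_0=\sigma$.
\end{itemize}
By inserting idle lines, we may assume that no line is its own successor and that both successors of a branching line are idle. Let $E(v)$ be the vector that line $v$ adds to the counters. It is zero unless $v$ is an action line. The next lemma is proved in Appendix \ref{app:prog}.

\begin{lemma}\label{lem:prog}
For each $\Sigma$ there is a program with the following property. For every limit computable $\psi$ there is a number $e$ such that, for all $x$ and $\sigma_0$, from every line and all counter values, the output bit is eventually always $\psi(x)$.
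\end{lemma}

\noindent\textbf{Running a program.}
The leader cannot write in its own registers, so the other agents must do it. The leader announces the next line until that line dominates everything they have heard. They then echo it, and this moves the leader forward. On the way, each of them passes exactly once through the point where the new line makes up half of what it has heard. These passages give exact increments, although the numbers of meetings are random.

\begin{proposition}\label{prop:run}
Let a program be given. Either system of Proposition \ref{prop:elect} can be extended by new registers, whose increments do not depend on the role, so that the following holds almost surely under the hypotheses of that proposition. Whatever the initial values of the new non-fixed registers, the leader eventually follows a run of the program, in which $\sigma_0$ is its input and $e$ is the value of a fixed register. If the output bit of this run is eventually constant, all agents eventually output it forever.
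\end{proposition}

\begin{proof}
Call the non-leaders \emph{followers}. Each agent has registers $a_v$ and $b_v$ for each line $v$, a register $r_C$ for each counter $C$, a register $o$, and the fixed register $e$. Put $z_v=b_v-\sum_{v'\ne v}b_{v'}$. The following notions are determined by linear comparisons, so they can be displayed.
\begin{itemize}
\item The \emph{current line} of an agent is the line $u$ with the largest $a_u$, ties being broken by a fixed order.
\item The agent \emph{announces} the successor of its current line. At a branching line it uses its own input for $\sigma_0$, and evaluates $C\ge k$ as $r_C\ge2k$.
\item It \emph{echoes} $v$ if $b_v>3\sum_{v'\ne v}b_{v'}$. It \emph{signals} $v$ if $z_v=0$.
\end{itemize}
The increments are the following, for every line $v$.
\[
\begin{array}{|l|l|}
\hline
\text{the partner is}&\text{increment}\\
\hline
\text{a leader announcing }v&b_v:+1\\
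\text{a leader announcing }v\text{, and }v\text{ has bit }1\text{ (resp. }0)&o:+1\text{ (resp. }-1)\\
\text{a follower echoing }v&a_v:+1\\
\text{a deputy signalling }v\text{, and }v\text{ adds }\pm1\text{ to }C&r_C:\pm1\\
\text{a follower with input }\sigma\text{ signalling }v\text{, and }v\text{ loads}&r_{X_\sigma}:+1\\
\hline
\end{array}
\]
A leader outputs the bit of the line it announces. A follower outputs $[o>0]$. The new registers do not affect the election.

Consider an execution in which the election succeeds. From now on, the current line, the announcements and the registers $a_v$ and $r_C$ are those of the final leader. Let $\pi_v(t)$ be the fraction of the first $t$ steps at which it announces $v$. By (P1), every follower has
\[
b_v(t)=\frac{2t}N\,\pi_v(t)+o(t).
\]
So the share of $v$ in the registers $b$ of every follower is $\pi_v(t)+o(1)$, both just before and just after step $t$. Echoing means a share above $3/4$, and signalling means a share of $1/2$. Hence there is a time $T$, after the end of the election, such that for all $t\ge T$ and all $v$:
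\begin{itemize}
\item[(A)] If a follower echoes $v$ just before step $t$, then $\pi_v(t)>0.7$. If it signals $v$ just before step $t$, then $\pi_v(t)>0.3$.
\item[(B)] Just after step $t$, every follower has $z_v>0$ if $\pi_v(t)>0.7$, and $z_v<0$ if $\pi_v(t)<0.3$.
\end{itemize}

\emph{The current line changes infinitely often.} Suppose that it is eventually always $u$. Then $\pi_v\to0$ for every $v$ that is not a successor of $u$. If $u$ is a branching line, its successors are idle. By (A), eventually no follower signals an action line, so the registers $r_C$ stop changing. In all cases a single line $v\ne u$ is eventually announced, and $\pi_v\to1$. Then all followers eventually echo $v$ and no other line. So $a_v\to\infty$ while $a_u$ stays bounded, a contradiction.

Let $t_1<t_2<\cdots$ be the steps after $T$ at which the current line changes. Let $u_k$ be the current line just after step $t_k$, and let $\mathbf r_k$ be the vector $(r_C)_C$ at that moment. \emph{Phase $k$} consists of the steps $t_k+1,\dots,t_{k+1}$.

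\emph{During phase $k$ only $u_{k+1}$ is announced.} The registers $a_v$ never decrease, so $a_{u_k}$ increased at step $t_k$. Thus a follower echoed $u_k$, and $\pi_{u_k}(t_k)>0.7$ by (A). Every other line has $\pi_v(t_k)<0.3$. During the phase only successors of $u_k$ are announced. So a line that is neither $u_k$ nor one of its successors keeps $\pi_v<0.3$, and no follower echoes or signals it. If $u_k$ is a branching line, no action line is signalled, and the registers $r_C$ are constant during the phase. In all cases, then, a single successor $v$ is announced throughout. All lines other than $u_k$ and $v$ keep a fraction below $0.3$. Since $u_{k+1}\ne u_k$ and $\pi_{u_{k+1}}(t_{k+1})>0.7$, we get $u_{k+1}=v$.

\emph{The increments are exact.} By (B), every follower has $z_{u_k}>0>z_{u_{k+1}}$ just after step $t_k$, and $z_{u_k}<0<z_{u_{k+1}}$ just after step $t_{k+1}$. In between, these two integers change only when the follower meets the leader, and then by $-1$ and $+1$ respectively. So exactly one of these meetings begins with $z_{u_k}=0$, and exactly one begins with $z_{u_{k+1}}=0$. The leader therefore receives from each follower one signal for $u_k$, one for $u_{k+1}$, and no other. There is one deputy, and there are $x_\sigma-[\sigma=\sigma_0]$ followers with input $\sigma$. Hence
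\[
\mathbf r_{k+1}=\mathbf r_k+E(u_k)+E(u_{k+1}).
\]
Define $\mathbf C_k=\lfloor(\mathbf r_k-E(u_k))/2\rfloor$, coordinate by coordinate. Then $\mathbf C_{k+1}=\mathbf C_k+E(u_k)$. If $u_k$ is a branching line, then $\mathbf C_k=\lfloor\mathbf r_k/2\rfloor$, so the leader evaluates the condition correctly on $\mathbf C_k$. Thus $(u_k,\mathbf C_k)_{k\ge1}$ is a run of the program.

If the output bit of this run is eventually $1$ (resp.\ $0$), the leader outputs it, and the register $o$ of every follower tends to $+\infty$ (resp.\ $-\infty$).
\end{proof}

\noindent\textbf{End of the proof of Theorem \ref{th:limit}.}
Let $\psi$ be limit computable. Take the program and the number $e$ of Lemma \ref{lem:prog}, and give every agent this value of $e$. With the election (a), Proposition \ref{prop:run} gives a register system that computes $\psi$ from arbitrary values of its non-fixed registers. By Proposition \ref{prop:reg}, condition 4 holds.

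With the election (b), we obtain a symmetric system that computes $\psi$ for $n\ge3$. To cover $n=2$, store in fixed registers the finitely many values of $\psi$ on inputs of size two. Add a register that counts the meetings with partners having $c<0$ and, for each $\sigma$, a register that counts the meetings with partners having input $\sigma$. These counts start at $0$. Call an agent \emph{alone} if it has $c\ge0$ and has never met a partner with $c<0$. An agent that is alone and has seen exactly one input symbol outputs the stored value for this symbol and its own. Other outputs are unchanged.

If $n=2$, both registers $c$ alternate between $1$ and $0$. Both agents remain alone, and they are correct after the first step. If $n\ge3$, the followers eventually have $c<0$ and the leader meets them, so eventually nobody is alone. Condition 3 follows from Proposition \ref{prop:reg}.

In both systems, $\psi$ affects only the initial vectors. The last sentence of the theorem therefore also follows from Proposition \ref{prop:reg}. \hfill$\Box$

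\section{Convergent Play and Semilinear Predicates}\label{sec:semi}

The two propositions of this section prove Theorem \ref{th:semi}.

\begin{proposition}\label{prop:upper}
A predicate computed by a self-stabilizing and convergent fictitious play protocol is semilinear.
\end{proposition}

\begin{proof}
Call a pair $(\sigma,q)$ \emph{feasible} if $q=BR(h)$ for some history $h$ made of $\iota(\sigma)$ and observations of playable strategies. Such an $h$ is a \emph{witness} for the pair. A \emph{profile} for the input $x$ gives each agent $i$, with input $\sigma_i$, a strategy $q_i$ such that $(\sigma_i,q_i)$ is feasible. The profile is \emph{firm} if, for every agent $i$ and every $q\in Q$, the $2(n-1)$ numbers
\begin{equation}\label{eq:steps}
u(q_i;\rho,q_j)-u(q;\rho,q_j),\qquad\rho\in\{I,R\},\ j\ne i,
\end{equation}
either have a positive sum or are all zero. In particular, a firm profile is a pure Nash equilibrium: each agent plays a best response to a uniformly random role and opponent.

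Let $h_i$ be the history of agent $i$, and put $D_{i,q}=U(q_i;h_i)-U(q;h_i)$. As long as the agents play the profile, $D_{i,q}$ follows, at the meetings of $i$, a random walk whose steps are the numbers (\ref{eq:steps}) with equal probabilities.

\emph{Every input has a firm profile.} Start from the priors. By convergence, there are a time and a profile such that, with positive probability, this profile is played forever from this time on. On that event every $D_{i,q}$ stays nonnegative. By (P2), each of the walks has positive mean or only zero steps.

\emph{In every firm profile for $x$, all agents output $\psi(x)$.} Give agent $i$ a witness for $(\sigma_i,q_i)$, together with $M$ copies of the observation $(\rho,q_j)$ for each role $\rho$ and each $j\ne i$. The strategies $q_j$ are playable, so this is a corrupted start. If the numbers (\ref{eq:steps}) are all zero, $D_{i,q}$ keeps the value it has on the witness for as long as the profile is played. Otherwise it starts at $M$ times their sum or higher, and its walk has positive mean. By (P2), for large $M$, all the walks of the second kind stay positive with probability at least $1/2$.

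On that event, by induction on time, $q_i$ remains a best response, and any strategy tied with it was already tied with it on the witness. So $BR(h_i)=q_i$ forever. By self-stabilization, $\omega(q_i)=\psi(x)$ for all $i$.

Thus $\psi(x)=1$ if and only if $x$ has a firm profile in which all outputs are $1$. Describe a profile by the numbers $y_{\sigma,q}$ of agents with input $\sigma$ and strategy $q$, where $(\sigma,q)$ ranges over the fixed finite set of feasible pairs. Firmness is a boolean combination of linear inequalities in $y$ with rational coefficients. So are the conditions that $\sum_q y_{\sigma,q}=x_\sigma$ and that all outputs are $1$. Quantifying $y$ existentially gives a Presburger definition of $\psi$.
\end{proof}

The proof uses convergence only from the uncorrupted start. So a self-stabilizing protocol for a predicate that is not semilinear has an input on which, even without faults, the play fails to converge with positive probability.

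\begin{proposition}\label{prop:lower}
Every semilinear predicate is computed by a self-stabilizing and convergent fictitious play protocol.
\end{proposition}

\begin{proof}
Write $\psi$ as a boolean combination of threshold and modulo predicates. We extend the system of Proposition \ref{prop:elect}(a). For each modulo predicate, every agent will display a bit, called a \emph{mark}. The \emph{label} of an agent consists of its input, its office if any, and its marks. We write $L_j$ for the label of agent $j$.

For an integer function $f$ on labels, let $g_f$ be a register that changes only when its owner is the responder. It then receives
\[
3f(\text{label of the partner})+[\text{the partner is an officer}].
\]
Once the election has succeeded, there are one or two officers other than $i$. So the drift of $g_f$ at agent $i$ is never zero, and it is positive if and only if $\sum_{j\ne i}f(L_j)\ge0$.

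An integer constant $\gamma$ can be added to this sum. A follower replaces $f$ by $f+\gamma\,[\text{leader}]$, and the leader replaces it by $f+\gamma\,[\text{deputy}]$. We call the resulting register the \emph{gauge} of agent $i$ for the inequality $\sum_{j\ne i}f(L_j)+\gamma\ge0$. Its drift is positive if the inequality holds and negative otherwise. We shall use finitely many pairs $(f,\gamma)$. Every agent maintains all the corresponding registers and consults those that apply to it. The only new tests are $g_f>0$.

Consider a modulo predicate $[S\equiv\beta\pmod k]$, where $S=\sum\lambda_\sigma x_\sigma$. We may assume $0\le\lambda_\sigma<k$ and $0\le\beta<k$. Agent $i$ is marked for this predicate when its gauge for
\[
\sum_{j\ne i}\bigl(\lambda_{\sigma_j}-k\,[j\text{ is marked}]\bigr)+\lambda_{\sigma_i}-k\ \ge\ 0
\]
is positive. The choice of this register depends only on the input of $i$ and on whether $i$ is a leader, so the definition is not circular. The inequality says that fewer than $\kappa=\lfloor S/k\rfloor$ other agents are marked, and $0\le\kappa\le n$. Only the responder's gauge changes at a meeting. So Lemma \ref{lem:select} applies, and eventually a constant set of $\kappa$ agents is marked. The modulo predicate then holds if and only if $S$ minus $k$ times the number of marked agents equals $\beta$.

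All labels are thus eventually constant, and $\psi(x)$ is then a fixed boolean combination of inequalities $\sum_j f(L_j)+\gamma\ge0$, with sums over all agents. For each of them, agent $i$ moves its own term $f(L_i)$ into the constant and reads the sign of the corresponding gauge. It outputs the boolean combination of these signs.

Once the labels are constant, every register $g_f$ of every agent, consulted or not, has a constant nonzero drift. By (P1) it tends to $+\infty$ or $-\infty$ accordingly. So the outputs become correct and the faces become constant. This holds from arbitrary values of the non-fixed registers, and Proposition \ref{prop:reg} completes the proof.
\end{proof}

\section{Conclusion}

With rational payoffs and uniformly random meetings, fictitious players compute exactly the limit computable predicates, and one symmetric game per alphabet is enough. Self-stabilization costs nothing if the game may be asymmetric. Requiring in addition that play converge leaves exactly the semilinear predicates, the class obtained in \cite{BCCKR} for Pavlovian multi-protocols.

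These results concern computability. The games are large and rely on exact payoff values. The simulation is slow, since each phase multiplies the elapsed time by more than $7/3$. It would be interesting to know which predicates fictitious play computes in polynomial time.

We leave two further questions open. Can self-stabilization be obtained with symmetric games when $n\ge3$? And does convergence of play, without self-stabilization, already force a predicate to be semilinear?

\begin{thebibliography}{99}\small

\bibitem{ACKL} D.~Alistarh, K.~Chatterjee, M.~Karrabi, J.~Lazarsfeld. Game dynamics and equilibrium computation in the population protocol model. arXiv:2307.07297.

\bibitem{AADES} T.~Amir, J.~Aspnes, D.~Doty, M.~Eftekhari, E.~Severson. Message complexity of population protocols. \emph{DISC}, 2020. arXiv:2003.09532.

\bibitem{AFP} G.~P.~Andrade, R.~Frongillo, G.~Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.

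\bibitem{AADFP} D.~Angluin, J.~Aspnes, Z.~Diamadi, M.~J.~Fischer, R.~Peralta. Computation in networks of passively mobile finite-state sensors. \emph{Distributed Computing} 18, 2006.

\bibitem{AAER} D.~Angluin, J.~Aspnes, D.~Eisenstat, E.~Ruppert. The computational power of population protocols. \emph{Distributed Computing} 20, 2007.

\bibitem{BCCK} O.~Bournez, J.~Chalopin, J.~Cohen, X.~Koegler. Population protocols that correspond to symmetric games. arXiv:0907.3126.

\bibitem{BCCKR} O.~Bournez, J.~Chalopin, J.~Cohen, X.~Koegler, M.~Rabie. Asymetric Pavlovian populations. arXiv:1109.4433. See also: Computing with Pavlovian populations, \emph{OPODIS}, 2011.

\bibitem{Brown} G.~W.~Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}, Wiley, 1951.

\bibitem{CMNPS} I.~Chatzigiannakis, O.~Michail, S.~Nikolaou, A.~Pavlogiannis, P.~G.~Spirakis. Passively mobile communicating machines that use restricted space. \emph{Theoretical Computer Science} 412, 2011.

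\bibitem{CDS} R.~Cummings, D.~Doty, D.~Soloveichik. Probability 1 computation with chemical reaction networks. \emph{Natural Computing} 15, 2016.

\bibitem{Dijkstra} E.~W.~Dijkstra. Self-stabilizing systems in spite of distributed control. \emph{Communications of the ACM} 17, 1974.

\bibitem{Durrett} R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, 4th edition, 2010.

\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II. Wiley, 1971.

\bibitem{FJ} M.~J.~Fischer, H.~Jiang. Self-stabilizing leader election in networks of finite-state anonymous agents. \emph{OPODIS}, 2006.

\bibitem{FL} D.~Fudenberg, D.~K.~Levine. \emph{The Theory of Learning in Games}. MIT Press, 1998.

\bibitem{FT} D.~Fudenberg, S.~Takahashi. Heterogeneous beliefs and local information in stochastic fictitious play. \emph{Games and Economic Behavior} 71, 2011.

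\bibitem{MO} S.~Mathur, R.~Ostrovsky. A combinatorial characterization of self-stabilizing population protocols. \emph{SSS}, 2020. arXiv:2010.03869.

\bibitem{MR} A.~R.~Meyer, D.~M.~Ritchie. The complexity of loop programs. \emph{ACM National Conference}, 1967.

\bibitem{Shapley} L.~S.~Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964.

\bibitem{Soare} R.~I.~Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:elect}(b)}\label{app:sym}

Recall that meeting a leader ($c\ge1$) subtracts $1$ from $c$, meeting a hesitant agent ($c=0$) adds $1$, and meeting an agent with $c<0$ has no effect. Call a configuration \emph{calm} if it has at least one leader and no hesitant agent. We show that from every reachable configuration, a calm configuration with one leader is reached with probability at least $N^{-(3n+4)}$. The result then follows from (P3).

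Every reachable configuration has a leader or two hesitant agents. Indeed, a leader loses only against another leader, and if neither remains a leader then both are hesitant. When there is no leader, a hesitant agent changes only against another hesitant agent, and then both become leaders.

Hence at most $n$ suitable meetings lead to a calm configuration. If there is no leader, let two hesitant agents meet. Then let a leader meet each hesitant agent.

Consider a calm configuration with at least two leaders. Until a hesitant agent appears, no register $c$ increases, and two leaders each lose $1$ whenever they meet. So almost surely a meeting of two leaders eventually produces one or two hesitant agents. If a leader remains, let it meet them. These at most two meetings give a calm configuration with fewer leaders.

Otherwise there are two hesitant agents $i,j$, and all other agents have $c<0$. Let $\tau$ be the first later time at which one of the other agents has $c=0$. Up to $\tau$ we have $c_i=c_j\in\{0,1\}$. Since $n\ge3$, we can fix a third agent $k$. The process $c_k-2c_i$, stopped at $\tau$, is a martingale. Indeed, when $c_i=1$, it gains $2$ if $i$ meets $j$, which has probability $2/N$, and loses $1$ if $k$ meets $i$ or $j$, which has probability $4/N$. When $c_i=0$ both signs are reversed. This martingale is at most $0$, so it converges almost surely. Before $\tau$ it changes by $2$ at every meeting of $i$ and $j$. So $\tau$ is almost surely finite.

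At time $\tau$ some agent $k'$ has just gained $1$ by meeting $i$ or $j$. So $i$, $j$ and $k'$ are hesitant, and all other agents have $c<0$. The four meetings $ij$, $ik'$, $ij$, $ij$ transform $(c_i,c_j,c_{k'})$ as follows:
\[
(0,0,0)\to(1,1,0)\to(2,1,-1)\to(1,0,-1)\to(2,-1,-1).
\]
This is a calm configuration with one leader.

In all, we have prescribed at most $n+2n+4$ meetings, separated by waiting periods that almost surely end. Each prescribed meeting has conditional probability at least $1/N$. This gives the bound. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:prog}}\label{app:prog}

Fix a standard numbering of Turing machines. Given $e$, $x$ and $s$, look for the largest $s'\le s$ such that machine $e$ halts on $(x,s')$ within $s$ steps. Put $G(e,x,s)=1$ if there is such an $s'$ and the machine returns $1$ on $(x,s')$, and put $G(e,x,s)=0$ otherwise. The function $G$ is primitive recursive. If machine $e$ computes a total function $g$ with $\lim_s g(x,s)=\psi(x)$, then $s'\to\infty$ with $s$, and so $\lim_s G(e,x,s)=\psi(x)$.

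Call a piece of code \emph{bounded} if it is built from action lines by sequencing, conditionals, and loops of the two forms
\begin{center}
\textbf{while} $C\ge1$ \textbf{do} ($C:=C-1$; \emph{body}),\qquad \textbf{while} $C<k$ \textbf{do} $C:=C+1$.
\end{center}
Here $k\in\{0,e\}$, and the body is bounded code that does not modify $C$. By induction on its structure, bounded code terminates when entered at any line with any integer values in the counters. For a loop, the current pass through the body ends by the induction hypothesis, and each further pass moves $C$ one unit towards the exit.

Every primitive recursive function is computed by a program built from $C:=0$, $C:=C+1$ and $C:=C'$ by sequencing and loops ``repeat $C$ times'' \cite{MR}. All of these can be written as bounded code. A counter is cleared by a loop of the first form with an empty body, followed by a loop of the second form with $k=0$. A nonnegative counter is copied by emptying it into two cleared counters and refilling it from one of them. A repetition is a loop of the first form on a private copy of $C$.

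Our program repeats the following bounded code forever.
\begin{enumerate}
\item While a counter $S$ is negative, increment it. Then increment it once more.
\item Clear all the other counters.
\item Load, and add $1$ to $X_{\sigma_0}$. While a counter $Y$ is smaller than $e$, increment it.
\item Compute $G(Y,X,S)$ without modifying $S$, and set the output bit to the result.
\end{enumerate}
The output bit is remembered by keeping two copies of each line, and it changes only at the end of step 4.

From any configuration the program reaches the beginning of step 1. From then on, each round has $X=x$ and $Y=e$ after step 3, and $S$ is positive after step 1 and grows by one from each round to the next. So the successive output bits are $G(e,x,s)$ for consecutive values of $s$, and they are eventually equal to $\psi(x)$. \hfill$\Box$

\end{document}
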